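\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Net}{\mathcal N}

\begin{document}

\title{Lower Bounds for Quantum Estimation of Delay Tail Probabilities under MaxWeight Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Srikant recently proposed estimating steady-state delay tails in a MaxWeight wireless downlink by applying quantum amplitude estimation to truncated regeneration cycles. The truncation horizon is logarithmic in the inverse accuracy, but it can be exponential in the parameters of the network. We ask whether a better algorithm can avoid this cost.

We first construct two-receiver networks, with independent channels and load at most $0.7$, on which every quantum algorithm needs $2^{\Omega(\mu_{\max})}$ queries to a black-box input sampler to estimate a delay tail within $1/3$. Here $\mu_{\max}$ is the peak channel rate. We then show that when the input laws are given explicitly, with all numbers in unary, distinguishing a tail probability above $0.9$ from one below $0.1$ is PSPACE-complete. The hard networks have Bernoulli arrivals, vanishing load, and multi-rate channels that are correlated across receivers. In contrast, ON/OFF networks with priority tie-breaking and nondegenerate arrivals mix in polynomial time, although their regeneration cycles can be exponentially long.
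\end{abstract}

\section{Introduction}

The cost of estimating a steady-state probability by simulation is the number of runs times the length of a run. Quantum Amplitude Estimation (QAE)~\cite{bhmt} reduces the first factor quadratically. Srikant~\cite{srikant} controls the second by simulating one regeneration cycle and stopping it at a fixed horizon $M$. For a base station serving $K$ receivers under MaxWeight, one slot of his circuit has size linear in $K$ and polynomial in the register widths. The bias decays like $e^{-\eta M}$ \cite[Theorem~4]{srikant}. The rate $\eta$, however, depends on the probability that all queues empty together. This probability can be exponentially small in $K$ and in the peak channel rate $\mu_{\max}$.

There are good reasons to suspect that this exponential is an artifact of the method. Queue lengths under MaxWeight are polynomial in the parameters, and the fluid model has a single equilibrium. Moreover, \cite{srikant} suggests two ways to shorten the cycles: other regeneration events, and variance reduction. We show that a polynomial horizon is achievable for ON/OFF channels, but that multi-rate channels present an obstacle to every algorithm.

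We prove three results.
\begin{itemize}
\item \textit{An exponential lower bound with two receivers.} With independent channels, arrivals bounded by an absolute constant, and load at most $0.7$, a quantum algorithm with black-box access to the inputs needs $2^{\Omega(\mu_{\max})}$ queries in the worst case (Theorem~\ref{thm:two}). This is doubly exponential in the width of the channel register. The mixing time and the necessary truncation horizon obey the same bound.

\item \textit{The complexity of the problem when the laws are known.} Estimating the tail to constant additive error is PSPACE-complete, even with unary input, Bernoulli arrivals and vanishing load (Theorem~\ref{thm:pspace}). The construction uses correlated channels with polynomially large rates. Unless $\mathrm{BQP}=\mathrm{PSPACE}$, no combination of QAE, importance sampling and splitting runs in polynomial time on all networks of the model.

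\item \textit{A polynomial horizon for ON/OFF channels.} Suppose that ties are broken by a fixed priority order, and that each queue receives zero packets and one packet with inverse-polynomial probabilities. Then an ON/OFF network with inverse-polynomial stability slack mixes in polynomial time (Theorem~\ref{thm:onoff}). On simple examples this improves on regeneration at the empty state by a factor exponential in $K$.
\end{itemize}

Both lower bounds concern the delay of a typical packet, so they are separate from the difficulty of rare events. They are worst-case asymptotic statements, and we have not optimized the large constants and exponents.

\subsection{The Challenge: Memory in a Stable Network}

A lower bound requires a network that remembers its past for a long time. MaxWeight works against this, since a longer queue has a larger weight and so tends to receive more service.

Our constructions use the fact that a queue holding one packet can win a slot through a very good channel and then waste most of that slot. Call such a queue a \emph{token}. A long queue takes the slots in which the token would otherwise have been cleared cheaply. The token therefore stays occupied, and later takes slots that the long queue needed. In this way a queue can receive less service as it grows. One token is enough to create two metastable phases. Large groups of tokens act as switches with exponentially small failure probability, and from these we build a clocked computer that corrects its own initial state.

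\subsection{Related Work}

\textit{Quantum Queueing Simulation.} Our model and estimation problem are those of \cite[Section~3]{srikant}, which proves upper bounds only. Our results are consistent with those bounds and concern their network-dependent constants. The quantum step in our query bound is the search lower bound of Bennett et al.~\cite{bbbv}. Huang, Lam and Liu~\cite{hll} study how unobserved parts of an input law affect rare-event estimates. In Theorem~\ref{thm:two}, such a part changes the typical behavior of the system.

\textit{MaxWeight Dynamics.} The ON/OFF model is due to Tassiulas and Ephremides~\cite{te}, and Neely~\cite{neely} bounds mean delay for ON/OFF and multi-rate channels. Sharifnassab, Tsitsiklis and Golestani~\cite{stg} show that MaxWeight trajectories in switched networks track a nonexpansive fluid model, up to a network-dependent constant. Our phases occur at a scale that the fluid limit does not see. Van de Ven, Borst and Shneer~\cite{vbs} showed that inefficient use of slots can destabilize MaxWeight when flows come and go. Metastability is well known in loss networks~\cite{ghk}. We know of no earlier exponential mixing lower bound for the present model at a fixed load.

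\textit{Complexity of Stochastic Networks.} Papadimitriou and Tsitsiklis~\cite{pt} prove that optimal control of queueing networks is EXP-complete, and Shah, Tse and Tsitsiklis~\cite{stt} prove hardness of low-delay scheduling. Those results concern finding a good policy. Gamarnik~\cite{gamarnik} proves undecidability results for stationary laws of constrained random walks. Bhatnagar, Bogdanov and Mossel~\cite{bbm} prove PSPACE-completeness of convergence testing for chains given by circuits. In these two works the reduction designs the transition rule. Here the rule is MaxWeight, and only the input laws can be chosen.

\textit{Borrowed Techniques.} Storing bits in firing times relative to a clock is an idea from spiking neural networks~\cite{maass}. Our exponential drift estimates follow Hajek~\cite{hajek}. Comparing the distance in a nonexpanding coupling with a random walk is a standard method; see~\cite{lrs}.

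\subsection{Organization of the Paper}

Section~\ref{sec:model} gives the model and a general upper bound. Sections~\ref{sec:two}, \ref{sec:pspace} and~\ref{sec:onoff} prove the three results in order, and Section~\ref{sec:conc} lists open questions. The appendices contain the routine drift and concentration estimates.

\section{Delay Tails in the Wireless Model}\label{sec:model}

There are $K$ FIFO queues. In slot $t$, queue $i$ has channel rate $\mu_i(t)\in\{0,\dots,\mu_{\max}\}$ and receives $A_i(t)\in\{0,\dots,A_{\max}\}$ packets, with mean $\lambda_i$. The inputs are i.i.d.\ over slots. The arrivals are independent across queues and independent of the vector $\mu(t)$, whose coordinates may be dependent. MaxWeight selects $S(t)\in\arg\max_i Q_i(t)\mu_i(t)$ by a fixed tie-breaking rule, and
\[
Q_i(t+1)=Q_i(t)-1_{\{S(t)=i\}}\min\{Q_i(t),\mu_i(t)\}+A_i(t).
\]
The \emph{load} is the least $\rho$ for which some randomized choice $S$, depending only on $\mu$, satisfies $E[\mu_i1_{\{S=i\}}]\ge\lambda_i/\rho$ for all $i$.

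Fix a nonempty set $I$ of queues and a threshold $d\ge1$. A packet arriving in slot $t$ is \emph{late} if it is still present at the start of slot $t+d$. With $\lambda_I=\sum_{i\in I}\lambda_i$ and $\pi$ the stationary law, the quantity to be estimated is
\begin{equation}\label{eq:pd}
p_d=\frac{E_\pi[\text{number of late packets arriving to $I$ in one slot}]}{\lambda_I}
=\frac{E[J(d)]}{\lambda_IE[\tau]}.
\end{equation}
Here $\tau$ is the return time to the empty state and $J(d)$ counts the late packets of $I$ in one cycle. The method of~\cite{srikant} replaces $J(d)$ by the count $J_M(d)$ observed up to time $\min\{\tau,M\}$.

A \emph{sampler} for a network is any function $\sigma$ that maps a uniform bit string $\omega$ to the inputs $(A,\mu)$ of one slot, with the correct law. A \emph{query} is one application of the unitary $|\omega,y\rangle\mapsto|\omega,y\oplus\sigma(\omega)\rangle$. One coherent evaluation of a truncated cycle takes $O(M)$ queries.

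\subsection{A General Bound on the Horizon}

For an integer $N\ge4$, call an instance \emph{$N$-bounded} if
\[
K,\ A_{\max},\ \mu_{\max},\ d\le N,\qquad \rho\le1-1/N,\qquad \lambda_i\ge 1/N,\quad P(A_i=0)\ge1/N\quad\text{for all }i.
\]
In such a network $P(\mu_i>0)\ge\lambda_i/\mu_{\max}\ge N^{-2}$. From any nonempty state, a slot therefore has a departure and no arrival with probability at least $N^{-N-2}$. Hence
\begin{equation}\label{eq:empty}
P_q(Q(t)=0)\ge N^{-(N+2)t}\qquad\text{whenever }t\ge\|q\|_1 .
\end{equation}
The following standard consequence of Lyapunov drift is proved in Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:tail}
There is an integer $R=O(N^8)$ with the following property. Every $N$-bounded network has a unique stationary law $\pi$, and if $Q(0)=0$ or $Q(0)\sim\pi$, then $P(\|Q(t)\|_1>R\ell)\le e^{-\ell}$ for all $t\ge0$ and $\ell\ge1$.
\end{lemma}

\begin{lemma}\label{lem:couple}
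Let $\ell\ge1$ be an integer. Suppose that copies of an $N$-bounded network started from any two states with $\|q\|_1\le R\ell$ can be coupled to agree after $t_0$ slots with probability at least $p$. Then, from the empty state, the law of $Q(t)$ is within $5e^{-\ell}$ of $\pi$ in total variation for all $t\ge2\lceil\ell/p\rceil t_0$.
\end{lemma}

\begin{proof}
Run an initially empty copy and a stationary copy for $2\lceil\ell/p\rceil$ blocks of $t_0$ slots. Attempt the coupling in each block at whose start both norms are at most $R\ell$, and keep the copies together once they agree. By Lemma~\ref{lem:tail} and Markov's inequality, at least half the blocks qualify, except with probability $4e^{-\ell}$. The probability of $\lceil\ell/p\rceil$ failed attempts is at most $e^{-\ell}$.
\end{proof}

By~\eqref{eq:empty}, independent copies satisfy the hypothesis with $t_0=R\ell$ and $p=N^{-2(N+2)R\ell}$. Thus a horizon of $2^{\poly(N)}$ slots always suffices for inverse-polynomial accuracy. The next two sections show that this cannot be made polynomial.

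\section{An Exponential Lower Bound with Two Receivers}\label{sec:two}

\subsection{The Two Networks}

Set
\[
k=2^{11},\qquad \gamma=1/20000,\qquad \kappa=\gamma/(8k),\qquad D=k^2(1+3/\gamma).
\]
Let $\theta$ be a large multiple of $4$, and put $H=D\theta$, $d=\theta/4$ and $I=\{1\}$. All limits in this section are as $\theta\to\infty$. In network $\Net_0$ the four inputs of a slot are independent, with
\[
A_1\sim k\cdot\mathrm{Bernoulli}(11/32),\quad A_2\sim\mathrm{Bernoulli}(1/2),\quad
\mu_1\sim\mathrm{Unif}\{1,k\},\quad \mu_2\sim\mathrm{Unif}\{\theta,H\}.
\]
Network $\Net_1$ differs in one respect. In each slot, independently with probability $\beta=2^{-\lceil\kappa\theta\rceil}$, a \emph{burst} replaces $\mu_1$ by $401H$. Serving queue $2$ with probability $1/\theta$ and queue $1$ otherwise shows that both loads are at most $0.7$.

Queue $2$ is the token. When $Q_1$ is a little below $\theta$, a nonempty token is cleared in three quarters of the slots. When $Q_1$ is much larger, but below $H/k$, it is cleared in only half of them. It is then nonempty more often, and so takes more of the slots in which $\mu_1=k$. The arrival rate of queue $1$ lies between the two resulting service rates.

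\subsection{Two Drift Barriers}

To average over the token, define $b=1_{\{Q_2>0\}}$, $g(y)=\min\{2y/k,1\}+y/H$, and
\[
V_-=\frac{Q_1}{k}+\frac27\,b+4g(Q_2),\qquad V_+=\frac{Q_1}{k}+\frac13\,b-4g(Q_2).
\]
In $\Net_0$ each of these changes by at most $10$ per slot. We write $\Delta$ for the change over one slot.

\begin{lemma}\label{lem:drift}
In $\Net_0$, conditionally on the current state,
\begin{align*}
E[\Delta V_-]&\le-1/200&&\text{if }\ \theta/(2k)+9\le V_-\le\theta/k-1,\\
E[\Delta V_+]&\ge1/200&&\text{if }\ \theta/2+1\le V_+\le H/k^2-13.
\end{align*}
\end{lemma}

\begin{proof}
In the first region $Q_1<\theta$. In the second, $kQ_1\le H-9k^2+4k^2Q_2/H$. In both, $Q_2\ge1$ implies $HQ_2>kQ_1$, so a nonempty token is served whenever $\mu_2=H$. Arrivals raise $g(Q_2)$ by at most $2/k$ in expectation, and service never raises it.

\emph{Case 1: $Q_2\ge k/2$.} A service at rate $H$ lowers $g(Q_2)$ by at least $1$, so $E[\Delta g(Q_2)]\le2/k-1/2$. The other two terms of $V_\pm$ have total drift in $[-1,1]$. Both bounds follow.

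\emph{Case 2: $Q_2<k/2$.} Every service empties the token. In the first region $\theta/2<Q_1<\theta$, so a nonempty token is served unless $\mu=(k,\theta)$. This has probability $s=3/4$. In the second region $Q_1>k\theta/2$, so it is served only when $\mu_2=H$, with probability $s=1/2$. In both regions queue $1$ is served at rate $k$ with probability $1/2-b/4$. Therefore
\[
-\frac1{2k}\le \frac{E[\Delta Q_1]}{k}-\Big(\frac b4-\frac5{32}\Big)\le0,\qquad E[\Delta b]=\frac{1-b}{2}-\frac{sb}{2}.
\]
For both values of $b$, the expression $b/4-5/32+\frac27E[\Delta b]$ equals $-3/224$ when $s=3/4$. Likewise, $b/4-5/32+\frac13E[\Delta b]$ equals $1/96$ when $s=1/2$. Hence $E[\Delta V_-]\le-3/224+8/k$ and $E[\Delta V_+]\ge1/96-1/(2k)-8/k$ in the respective regions.
\end{proof}

Suppose that a function $V$ changes by at most $10$ per slot and has drift at most $-1/200$ on $\{v_0\le V\le v_1\}$. On this set $E[e^{\gamma\Delta V}]\le1-\gamma/200+100\gamma^2=1$. From $\{V<v_0\}$, the next value of $e^{\gamma V}$ is at most $e^{\gamma(v_0+10)}$. Stopping when $V$ first exceeds $v_1$ and applying Markov's inequality gives
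\begin{equation}\label{eq:barrier}
P_q(V\text{ exceeds $v_1$ within $t$ slots})\le e^{-\gamma(v_1-V(q))}+t\,e^{-\gamma(v_1-v_0-10)} .
\end{equation}
Applying this to $V_-$ and to $-V_+$, we obtain the following bounds in $\Net_0$:
\begin{align}
P_q(Q_1\ge\theta\text{ within $t$ slots})&\le2(t+1)e^{-4\kappa\theta}&&\text{if }V_-(q)\le\theta/(2k),\label{eq:low}\\
P_q(V_+<\theta/2+1\text{ within $t$ slots})&\le e^{-\gamma\theta/4}+te^{-3\theta}&&\text{if }V_+(q)\ge3\theta/4+1.\label{eq:high}
\end{align}

\subsection{Main Result for Two Receivers}

We use the following theorem of~\cite{bbbv}: distinguishing the all-zero string of length $L$ from the strings with a single one, with success probability $2/3$, takes $\Omega(\sqrt L)$ quantum queries.

\begin{theorem}\label{thm:two}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $\mu_{\max}$ there are two networks $\Net_0,\Net_1$ and a threshold $d\le\mu_{\max}$. Each network has two receivers, independent channels with rates at most $\mu_{\max}$, $A_{\max}=2^{11}$, and load at most $0.7$. For $I=\{1\}$:
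\begin{enumerate}[label=(\alph*)]
\item $p_d\ge0.9$ in $\Net_0$, and $p_d\le0.1$ in $\Net_1$.
\item A quantum algorithm that estimates $p_d$ within $1/3$ with probability at least $2/3$, from every sampler of either network, makes at least $2^{c\mu_{\max}}$ queries.
\item In $\Net_0$, for every $M\le2^{c\mu_{\max}}$, we have $E[J_M(d)]\le0.01\,E[J(d)]$. Moreover, the law of $Q(M)$ from the empty state is at total variation distance at least $0.9$ from $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta$ be the largest multiple of $4$ with $401D\theta\le\mu_{\max}$.

\textit{Step 1: A set of large stationary mass.} We claim that in both networks
\[
G=\{Q_1\le401H,\ Q_2\le\theta/4\}\qquad\text{satisfies}\qquad\pi(G)\ge0.99 .
\]
If $Q_1>400H$ and queue $2$ is served, then $Q_2>400$, so at least $400$ packets leave it. Its departure rate is $1/2$, so this event has stationary probability at most $1/800$.

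Let $\phi$ vanish up to $400H$, with $\phi'$ rising linearly to $1$ at $401H$ and equal to $1$ afterwards. It is integrable by Lemma~\ref{lem:tail}. Since $\phi$ is nondecreasing, we may cap the departures from queue $1$ at $k$ when bounding $\Delta\phi(Q_1)$ from above. Using $\phi''\le1/H$ and $P(\mu_1\ge k)\ge1/2$, we get
\[
0=E_\pi[\Delta\phi(Q_1)]\le k\Big(\frac{11}{32}-\frac12\Big)E_\pi[\phi'(Q_1)]+\frac{k}{800}+\frac{k^2}{2H}.
\]
Thus $\pi(Q_1>401H)\le0.008+o(1)$. From a state with $Q_1\le401H$ and $Q_2>\theta/4$, at least $\theta/4$ packets leave queue $2$ with probability at least $1/4$. These states therefore have mass at most $8/\theta$, and the claim follows.

\textit{Step 2: In $\Net_0$, queue $1$ is long.} Let $B=G\cap\{V_+<\theta/2+1\}$ and $t=16^\theta$. From any state of $B$, with probability at least $12^{-\theta}$ the next $\theta$ slots all have $A_1=k$, $A_2=0$ and $\mu_1=1$. After these slots $V_+\ge\theta(1-1/k)-8\ge3\theta/4+1$. By~\eqref{eq:high}, the stationary probability of
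\[
F_i=\{Q(i)\in B,\ \text{and }V_+\ge\theta/2+1\text{ throughout }[i+\theta,i+t]\}
\]
is at least $\frac12\,12^{-\theta}\pi(B)$. The events $F_i$, for multiples $i$ of $\theta$ in $[0,t]$, are disjoint. Hence $\pi(B)\le2\theta(12/16)^\theta\to0$, and
\begin{equation}\label{eq:long}
\pi(Q_1>k\theta/2)\ge0.98\qquad\text{in }\Net_0 .
\end{equation}

\textit{Step 3: In $\Net_1$, queue $1$ is short.} In the two-sided stationary process, let $u$ be the last burst slot before time $0$. Then $|u|\le\theta/\beta$ with probability $1-o(1)$. The event $\{u=-i\}$ is independent of $Q(-i)$, so $Q(u)\sim\pi$. Given $u$, the inputs strictly between $u$ and $0$ are those of $\Net_0$.

Suppose that $Q(u)\in G$. Either the burst empties queue $1$, or $401HQ_1(u)\le HQ_2(u)$. In both cases $Q_1(u+1)\le\theta/4+k$, and so $V_-(Q(u+1))\le\theta/(2k)$. Now~\eqref{eq:low} with $t=\theta/\beta$ gives
\begin{equation}\label{eq:short}
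\pi(Q_1<\theta)\ge0.98\qquad\text{in }\Net_1 .
\end{equation}

\textit{Step 4: Delays.} In $\Net_0$ at most $k\theta/4$ packets leave queue $1$ in $d$ slots. Since $A_1(t)$ is independent of $Q(t)$, \eqref{eq:long} gives $p_d\ge0.98$.

In either network, if a packet of slot $t$ is late, then $Q_1(t+d)$ includes all arrivals of slots $t+1,\dots,t+d-1$. By Hoeffding's inequality these number at least $\theta$, except with probability $e^{-4\kappa\theta}$. In $\Net_1$, \eqref{eq:short} therefore gives $p_d\le\frac{32}{11}(0.02+o(1))\le0.1$. This proves (a).

The same observation and~\eqref{eq:low} show that in $\Net_0$, for $M\le2^{\kappa\theta}$,
\[
E[J_M(d)]\le kM\big(2(M+d+1)+M\big)e^{-4\kappa\theta}=o(1).
\]
On the other hand, $E[J(d)]=p_d\lambda_1E[\tau]\ge1$. The total variation bound in (c) follows from \eqref{eq:low} and~\eqref{eq:long}.

\textit{Step 5: Queries.} Let $x\in\{0,1\}^{1/\beta}$ contain at most one $1$. Consider the sampler that draws the inputs of $\Net_0$ and a uniform index $i$, and applies a burst if $x_i=1$. It samples $\Net_0$ if $x=0$, and $\Net_1$ otherwise. A query to it costs two queries to $x$. By (a) and~\cite{bbbv}, estimating $p_d$ within $1/3$ takes $\Omega(\beta^{-1/2})=2^{\Omega(\mu_{\max})}$ queries.
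\end{proof}

\begin{remark}
From any state of $G$, a run of $O(\theta)$ slots with no arrivals and $\mu=(k,H)$ empties either network. Thus $E[\tau]=1/\pi(0)=2^{O(\theta)}$. On these networks every black-box algorithm pays a fixed power of the mean cycle length, whether or not it uses regeneration.
\end{remark}

\section{PSPACE-Completeness When the Input Laws Are Known}\label{sec:pspace}

Theorem~\ref{thm:two} relies on a channel state that is too rare to find. We now give the algorithm the full input laws and allow no such state. An instance of \textsc{DelayTail} consists of an integer $N$ in unary and an $N$-bounded network, together with $I$ and $d$. The arrival laws and the law of $\mu$ are listed explicitly, with probabilities that are fractions of denominator at most $N$. Ties go to the lowest index. We are promised that $p_d\ge0.9$ or $p_d\le0.1$, and must decide which.

The reduction passes from a Turing machine to a looping program, then to a network of timers, and finally to queues.

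\subsection{Looping Programs}

A \emph{program} has bits $x_1,\dots,x_m$ and, for each $j$, a set $\mathrm{In}(j)$ of at most two indices other than $j$. In one \emph{round}, for $j=1,\dots,m$ in order, $x_j$ is replaced by the NOR of the current values $x_i$, $i\in\mathrm{In}(j)$. We say that the program \emph{has answer $a$} if, from every initial assignment, $x_m=a$ at the end of every round from round $2^m$ on.

\begin{lemma}\label{lem:program}
For each language in PSPACE there is a polynomial-time map from words to programs such that the program has answer $1$ for words in the language and answer $0$ for all other words.
\end{lemma}

\begin{proof}
Take a polynomial-space machine that halts on the word in fewer than $2^s$ steps, with $s$ polynomial, and then stays in its halting configuration. Use three registers: an $s$-bit counter, a configuration, and an answer bit. If the counter is zero, an update records in the answer bit whether the configuration is accepting, and loads the initial configuration. Otherwise it advances the configuration by one step. In both cases it increments the counter modulo $2^s$. From any contents, the answer bit is correct after $2^{s+1}$ updates and remains so.

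Compute the complements of the new register contents by a NOR circuit, listed in topological order. List the register bits after it, as one-input gates, with the answer bit last. One round then performs one update, and $m\ge s+1$.
\end{proof}

By adding unused bits at the start of the list, we may assume that $m$ is large.

\subsection{The Timer Model}

A \emph{timer} $u$ has a level $Y_u(t)\ge0$ that grows at about unit speed and drops to about zero when $u$ \emph{fires}. A \emph{rule} consists of a target timer, a positive \emph{floor}, and a set of \emph{tests} of the form $Y_v<r$. Put $P=20m$, and let $\delta$ be a sufficiently small absolute constant that is a power of $1/2$. A \emph{run} is any evolution with the following three properties.
\begin{enumerate}[label=(T\arabic*)]
\item Just after $u$ fires, $Y_u\le\delta$. Over any interval of length at most $200P$ in which $u$ does not fire, the change in $Y_u$ is within $\delta$ of the length of the interval.
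\item Each firing, say at time $t$, is due to a rule for that timer. The level just before the firing is at least the floor. For each test $Y_v<r$ of the rule, $Y_v\le r$ at some time in $[t-\delta,t]$.
\item There is no rule and interval of length $\delta$ throughout which the level of the target exceeds the floor and all the tests hold.
\end{enumerate}

Given a program, let $e_j=17m+2j$. For $i\ne j$, let $D_{ij}\in[2,P-2]$ be the residue of $e_j-e_i$ modulo $P$. We use a clock $z$, a helper $h_\varphi$ for each integer $\varphi\in[17m+2,19m+1]$, a timer $y_j$ for each bit, and an output timer $o$. The rules are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Target & Rule & Floor & Tests\\
\hline
$z$ & limit & $P$ & none\\
$h_\varphi$ & limit & $\varphi$ & none\\
 & reset & $2\delta$ & $Y_z<10\delta$\\
$y_j$ & limit & $2P$ & none\\
 & first & $10m$ & $Y_{h_{e_j}}<4m$, and $Y_{y_i}<D_{ij}-\frac12$ for all $i\in\mathrm{In}(j)$\\
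 & second & $10m$ & $Y_{h_{e_j+1}}<4m$\\
$o$ & limit & $100P$ & none\\
 & reset & $1$ & $Y_z<10\delta$ and $Y_{y_m}<m-\frac12$\\
\hline
\end{tabular}
\end{center}
A bit is $1$ when its timer fires at the earlier of two possible times, which leaves its level higher afterwards. It fires at the earlier time when all its inputs have the lower level. This gives a NOR gate.

\begin{lemma}\label{lem:timers}
In every run, from any initial levels, the following holds after time $(2^m+10)(P+1)$. If the program has answer $0$, then $o$ fires in every interval of length $2P+1$. If it has answer $1$, then consecutive firings of $o$ are at least $99P$ apart.
\end{lemma}

\begin{proof}
The constants in $O(\delta)$ below do not depend on $m$ or on time.

\textit{Step 1: The clock and the windows.} The clock first fires within time $P+O(\delta)$, and then at intervals of $P+O(\delta)$. Call these intervals \emph{periods}. The \emph{phase} is the time since the start of a given period, and we allow it to exceed $P$.

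The test $Y_z<10\delta$ holds at phases in $[0,7\delta]$. By (T2), no rule containing it fires between phase $14\delta$ and the end of the period. By (T3) and (T1), each $h_\varphi$ has level $O(\delta)$ at phase $14\delta$. It next fires at phase $\varphi+O(\delta)$, and it ends the period below level $3m$. Up to $O(\delta)$ at the endpoints, its level is therefore below $4m$ on the \emph{window} $[\varphi,24m]$ and above $4m$ on $[24m,P+\varphi]$.

\textit{Step 2: Each $y_j$ fires once per window.} By (T3) for its second rule, $y_j$ has level at most $10m+O(\delta)$ at phase $23m$ of every period. After the first such time its level stays below $30m+O(\delta)<2P$, so its limit rule never fires again. It therefore does not fire between phases $24m+O(\delta)$ and $P+e_j-O(\delta)$. This gap is longer than $13m$, so the level is above the floor $10m$ before the next window opens.

Consequently, from the second period on, $y_j$ fires at a phase in $[e_j-O(\delta),e_j+1+O(\delta)]$. It cannot fire again in the same window, because the window is shorter than $7m$. In particular, no $y_i$ with $i\ne j$ fires at a phase in $[e_j-\frac12,e_j+\frac32]$.

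\textit{Step 3: There are only two firing phases.} Suppose that, in the third period or later, $y_j$ fires at a phase $t\in[e_j+C\delta,e_j+1-C\delta]$, where $C$ is a large absolute constant. Only its first rule can cause this. By (T2), each input was at or below its threshold at some time in $[t-\delta,t]$. By (T1), each input was then strictly below its threshold throughout $[t-4\delta,t-3\delta]$. On that interval the window was open and $y_j$ was above its floor. This contradicts (T3).

So $y_j$ fires at phase $e_j+O(\delta)$, in which case we set $x_j=1$, or at phase $e_j+1+O(\delta)$, in which case we set $x_j=0$.

\textit{Step 4: A period executes a round.} From the fourth period on, an input $y_i$ of $y_j$ has level
\[
D_{ij}-1+x_i+u+O(\delta)\qquad\text{at phase }e_j+u,\quad -\tfrac14\le u\le\tfrac54,
\]
where $x_i$ is its most recent value. If all inputs are $0$, all tests of the first rule hold on $[e_j+O(\delta),e_j+\frac14]$, and (T3) forces $x_j=1$. If some input is $1$, its level exceeds its threshold on $[e_j-\frac14,e_j+\frac54]$, and (T2) forces $x_j=0$. Thus each period executes one round. After $2^m$ further periods, $x_m$ equals the answer.

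\textit{Step 5: The output.} At the start of a period, $y_m$ has level $m-1+x_m+O(\delta)$. If the answer is $1$, the reset rule of $o$ never fires, so its firings are $100P+O(\delta)$ apart. If the answer is $0$, then (T3) gives $Y_o\le1$ at some phase in $[0,7\delta]$ of every period. By (T1), $o$ fires between any two consecutive such times.
\end{proof}

\subsection{Implementing Timers under MaxWeight}

Let $n$ be the least power of two with $n\ge m^2$, and put $T=n^{24}$ and $F=T^2$. One unit of time corresponds to $T$ slots.

Each timer $u$ becomes a queue with $\mathrm{Bernoulli}(1/2)$ arrivals, and its level is $Y_u(t)=2Q_u(\lfloor tT\rfloor)/T$. Each test of each rule has its own \emph{bank} of $n^8$ token queues, each with $\mathrm{Bernoulli}(n^{-16})$ arrivals. There is one further bank of the same kind, the \emph{reference bank}. The numbers of timers, rules and banks are each at most $10m$.

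The channel states are listed below. Rates that are not mentioned are zero, and the remaining probability goes to the all-zero state.
\begin{itemize}
\item For each token, a \emph{sweep} state of probability $n^{-10}$ gives that token rate $F$.
\item For each test $Y_v<r$, a \emph{read} state of probability $n^{-2}$ gives rate $1$ to $v$ and rate $rT/2$ to every token in the bank of the test.
\item For each rule, with floor $f$, a \emph{write} state of probability $n^{-10}$ gives rate $F$ to the target, rate $FfT/2$ to every reference token, and rate $F^3$ to every token in the banks of the rule's tests.
\end{itemize}
A timer \emph{fires} when it is served in one of its write states. Assigning each sweep state to its token and each write state to its target shows that the load is at most $1/n$. With $I=\{o\}$ and $d=3PT$, the instance is $N$-bounded for $N=F^3$, and it can be written down in time polynomial in $m$.

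We next describe the input sequences on which the queues behave as timers. Let $w=n^{10}$. A token is \emph{fresh} at slot $t$ if it has a sweep and no arrival in $[t-2w,t-w)$, and has no sweep and exactly one arrival in $[t-w,t)$. An \emph{opportunity} for a rule is a block of $n^{11}$ slots, followed immediately by the write state of that rule, such that:
\begin{enumerate}[label=(\roman*)]
\item every token is swept in the first half of the block and has at most one arrival in the block;
\item every bank has at most $2n^3$ arrivals in the block;
\item in the last $n^6$ slots of the block, no token has an arrival and every read state occurs at least $2n^3$ times.
\end{enumerate}
The inputs on a range of slots are \emph{regular} if the following hold for all intervals within that range.
\begin{enumerate}[label=(E\arabic*)]
\item In every interval of at most $201PT$ slots, there are at most $\delta T/8$ read states, and the number of arrivals to each timer is within $\delta T/8$ of its mean.
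\item For every interval $[t-2w,t)$, each bank has more fresh tokens at $t$ than there are write states in $[t-w,t)$.
\item Every interval of $n^{23}$ slots contains an opportunity for every rule.
\end{enumerate}

\begin{lemma}\label{lem:regular}
The inputs on a range of $U$ slots are regular with probability at least $1-U\poly(n)\,e^{-\Omega(n^2)}$.
\end{lemma}

The proof is in Appendix~\ref{app:regular}. The next lemma is deterministic.

\begin{lemma}\label{lem:implement}
Suppose that the inputs are regular and that every queue initially holds at most $B\ge1$ packets. Then, after $O(Bn^{23})$ slots, the levels form a run, and every firing empties its timer. This holds for every tie-breaking rule.
\end{lemma}

\begin{proof}
\textit{Step 1: The initial backlog disappears.} A queue gains at most one packet per slot. By (E3), each token is swept in every $n^{23}$ slots. A sweep empties it or removes $F>4n^{23}$ packets. After $O(Bn^{23})$ slots, every sweep therefore empties its token. From then on, by (i), each token holds at most one packet during the second half of an opportunity and at its write state.

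At an opportunity for its limit rule, a timer above the floor $f$ has weight greater than $FfT/2$. It beats every reference token and is served at rate $F$. After another $O(Bn^{23})$ slots, each timer permanently holds at most $50PT+2n^{23}\le F$ packets. So every later firing empties it.

\textit{Step 2: Property (T1).} After a firing, the level is at most $2/T$. Between firings a timer loses packets only in read states, one at a time. Thus (E1) gives (T1).

\textit{Step 3: Property (T2).} A token that is fresh at $t$ is empty at slot $t-w$ and then receives one packet. Only a read state or a write state can remove that packet before $t$. Each write state serves at most one token. The reference bank has no read state, so by (E2) it is never empty. If $Q_v>rT/2$ throughout $[t-w,t)$, then the read state of a test $Y_v<r$ cannot serve a token holding one packet. By (E2), the bank of that test is then nonempty at $t$.

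Now suppose that a timer fires in slot $t$. Its weight is at least that of a nonempty reference token, so its level is at least the floor. Its weight is at most $F^2<F^3$, so the banks of all the rule's tests are empty. Hence each of these tests had $Y_v\le r$ at some slot in $[t-w,t)$. Since $w+1\le\delta T$, this gives (T2).

\textit{Step 4: Property (T3).} Suppose that a target is above its floor, and all tests of the rule hold, throughout an interval of length $\delta$. The interval contains an opportunity for the rule and the slot after it. In the second half of the block, each bank holds at most $2n^3$ packets, by (i) and (ii). While a test holds, its read state serves a token whenever its bank is nonempty. By (iii), the banks of the rule's tests are therefore empty at the write state. The reference tokens have weight at most $FfT/2$, so the target fires. Its level drops to at most $2/T$, which is below every floor. This is a contradiction.
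\end{proof}

\subsection{Main Result for Explicit Networks}

We use the theorem that a language decided by a probabilistic Turing machine in polynomial space belongs to PSPACE~\cite{bcp}.

\begin{theorem}\label{thm:pspace}
The promise problem \textsc{DelayTail} is PSPACE-complete under polynomial-time many-one reductions. For every fixed $\rho_0>0$, it remains so when the arrivals are Bernoulli, $I$ is a single receiver, and the load is at most $\rho_0$. Hardness holds for every tie-breaking rule. In particular, a bounded-error quantum algorithm for \textsc{DelayTail} running in time $\poly(N)$ would imply $\mathrm{BQP}=\mathrm{PSPACE}$.
\end{theorem}

\begin{proof}
\textit{Hardness.} Map a word to a program by Lemma~\ref{lem:program}, and build the network above, taking $m$ large enough that $1/n\le\rho_0$. Start the network in stationarity. By Lemma~\ref{lem:tail}, all queues are at most $B=Rn=\poly(n)$ with probability at least $1-e^{-n}$.

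Let the transients of Lemmas~\ref{lem:implement} and~\ref{lem:timers} pass. Then observe the packets that arrive to $o$ during the next $W=10^4PT$ slots, and wait $d$ more slots. The whole range has $2^m\poly(n)$ slots. Since $n\ge m^2$, Lemma~\ref{lem:regular} shows that its inputs are regular with probability $1-o(1)$ as $m\to\infty$. So the conclusion of Lemma~\ref{lem:timers} applies with probability $1-o(1)$.

By stationarity, the expected numbers of late and of timely observed packets are $p_dW/2$ and $(1-p_d)W/2$. The exceptional event contributes $o(W)$ to each. No test reads $o$, so packets leave $o$ only when it fires, and then all of them leave. If the answer is $0$, no observed packet is late, and so $p_d=o(1)$. If the answer is $1$, there are at most $103$ firings in these $W+d$ slots, and each serves at most $d$ timely packets. Hence
\[
1-p_d\le\frac{103\cdot3PT}{W/2}+o(1)<0.1 .
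\]

\textit{Membership.} By Lemma~\ref{lem:couple} and~\eqref{eq:empty}, a simulation of $2^{\poly(N)}$ slots from the empty state comes within $N^{-10}$ of $\pi$. The queue lengths and the slot counter fit in $\poly(N)$ bits. Each input can be sampled, with negligible total error, from $\poly(N)$ random bits. Follow the arrivals of the next slot for $d$ slots and count the late ones. This count is at most $N^2$, and $\lambda_I\ge1/N$. By~\eqref{eq:pd}, $\poly(N)$ repetitions determine $p_d$ within $0.1$ with high probability. This procedure uses polynomial space, so~\cite{bcp} applies.
\end{proof}

\section{A Polynomial Horizon for ON/OFF Channels}\label{sec:onoff}

When $\mu_{\max}=1$, a nonempty queue cannot waste part of a slot, and the mechanism behind both lower bounds disappears. We use QAE in its standard form: the mean of a $[0,1]$-valued function of a uniform seed can be estimated within $\varepsilon$, with probability $0.9$, from $O(1/\varepsilon)$ coherent evaluations~\cite{bhmt}.

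\begin{theorem}\label{thm:onoff}
Consider an $N$-bounded network with $\mu_{\max}=1$ and any joint law of the channels. Assume that $P(A_i=1)\ge1/N$ for all $i$, and that ties are broken by a fixed priority order. For $0<\varepsilon\le1/2$, the law of $Q(t)$ from the empty state is within $\varepsilon$ of $\pi$ in total variation after $\poly(N)\log^3(1/\varepsilon)$ slots. Moreover, $p_d$ can be estimated within $\varepsilon$, with probability at least $2/3$, using $\poly(N)\,\varepsilon^{-1}\log^3(1/\varepsilon)$ quantum queries.
\end{theorem}

\begin{proof}
\textit{Step 1: Service does not increase distance.} Fix a channel state, and compare $q$ with $q+\mathbf e_i$, where $\mathbf e_i$ is a unit vector. If no packet leaves from $q$, then from $q+\mathbf e_i$ either no packet leaves or the extra packet does. If a packet leaves queue $j$ from $q$, then, because the priority order is fixed, a packet leaves queue $j$ or queue $i$ from $q+\mathbf e_i$. The difference after service is thus $0$, $\mathbf e_i$ or $\mathbf e_j$. Joining any two states by a shortest lattice path shows that service does not increase their $\ell_1$ distance.

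\textit{Step 2: Arrivals remove the difference.} Give two copies the same channel states. If they agree after service, give them the same arrivals from then on. Otherwise choose a queue where they differ. Its arrivals in the two copies are $(0,1)$ with probability $1/N$, $(1,0)$ with probability $1/N$, and equal otherwise. Our assumptions allow this with the correct marginals. All other arrivals are shared.

Until the copies meet, their distance is at most $D_0+Z_t$. Here $D_0$ is the initial distance, and $Z$ is a random walk from $0$ that moves by $+1$ and by $-1$ with probability $1/N$ each. By the reflection principle and Fourier inversion, the probability that they have not met by time $t$ is at most
\[
P(-D_0<Z_t\le D_0)\le\frac{D_0}{\pi}\int_{-\pi}^{\pi}\Big(1-\frac{2(1-\cos u)}{N}\Big)^t\,du\le D_0\sqrt{N/t}.
\]
The last step uses $1-\cos u\ge2u^2/\pi^2$. So Lemma~\ref{lem:couple} applies with $t_0=16NR^2\ell^2$ and $p=1/2$. After $64NR^2\ell^3$ slots, the distance to stationarity is at most $5e^{-\ell}$.

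\textit{Step 3: Estimation.} Take $\ell=O(\log(N/\varepsilon))$ and simulate that many slots. Count the late packets among the arrivals to $I$ in the next slot, and divide by $N^2$. Apply QAE to this variable, and separately to the number of arrivals to $I$ in one slot divided by $N^2$. Since $\lambda_I\ge1/N$, accuracy of order $\varepsilon/N^3$ in both means gives the ratio~\eqref{eq:pd} within $\varepsilon$.
\end{proof}

\begin{remark}
The gain over regeneration can be exponential. Take $K\ge2$ independent channels, each ON with probability $1/K$, and $\mathrm{Bernoulli}(1/(4K))$ arrivals. The load is below $1/2$, and Theorem~\ref{thm:onoff} applies with $N=4K$ and $d=K$.

Each queue dominates an isolated queue that is served whenever its channel is ON. These isolated queues are independent, and each is empty with stationary probability $3/4$. Hence $E[\tau]\ge(4/3)^K$. Also $p_d\ge(1-1/K)^{K-1}\ge1/e$ and $E[J_M(d)]\le\lambda_IM$. By~\eqref{eq:pd}, a truncated cycle captures half of $E[J(d)]$ only if $M\ge(4/3)^K/(2e)$.
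\end{remark}

\section{Conclusions}\label{sec:conc}

For ON/OFF networks that satisfy the assumptions of Theorem~\ref{thm:onoff}, the horizon of~\cite{srikant} can be replaced by a polynomial one. For multi-rate networks, no polynomial bound is possible with black-box inputs, even for two receivers with independent channels. With explicit inputs and correlated channels, none is possible unless $\mathrm{BQP}=\mathrm{PSPACE}$. Efficient estimation therefore needs information about a network beyond its load and the sizes of its parameters.

Two cases remain open. Our reduction uses polynomially large rates, and we do not know the complexity for a fixed $\mu_{\max}\ge2$. It also uses correlation between receivers, and we do not know whether the explicit problem is hard for independent channels.

\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:drift}

By the definition of the load, $E[\max_iq_i\mu_i]\ge\sum_iq_i\lambda_i/\rho$. Combining this with $((x-s)^++a)^2\le x^2+s^2+a^2+2x(a-s)$ gives
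\[
E_q\big[\Delta\|Q\|_2^2\big]\le-2(1/\rho-1)\sum_i\lambda_iq_i+KA_{\max}^2+\mu_{\max}^2\le-\frac{2\|q\|_2}{N^2}+2N^3 .
\]
By concavity of the square root, $\|Q\|_2$ has drift at most $-1/(2N^2)$ when $\|q\|_2\ge2N^5$. Its increments are at most $2N^2$ in absolute value.

Let $\Phi(q)=\exp(\|q\|_2/(16N^6))$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain, for every $q$,
\[
E_q[\Phi(Q(1))]\le\Big(1-\frac1{64N^8}\Big)\Phi(q)+2 .
\]
Together with~\eqref{eq:empty}, Foster's criterion shows that the chain has a unique stationary law and converges to it. From the empty state, induction gives $E[\Phi(Q(t))]\le128N^8$. Fatou's lemma gives the same bound under $\pi$. Since $\|q\|_1\le N\|q\|_2$,
\[
P(\|Q(t)\|_1>R\ell)\le128N^8e^{-R\ell/(16N^7)} .
\]
This is at most $e^{-\ell}$ for all $\ell\ge1$ if $R$ is a large enough constant multiple of $N^8$. \qed

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

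Regularity imposes $U\poly(n)$ conditions. We show that each fails with probability $e^{-\Omega(n^2)}$. For large $m$ there are at most $n$ rules and at most $n^9$ tokens.

\textit{(E1).} The expected number of read states in the interval is at most $201PT\cdot10m/n^2=o(T)$. Hoeffding's inequality bounds each failure probability by $e^{-\Omega(T/m)}$.

\textit{(E2).} A token has the sweep pattern required for freshness with probability $(1-(1-1/w)^w)(1-1/w)^w\ge1/5$. Changing the channel state in one of the $2w$ slots changes the number of such tokens by at most $2$. By McDiarmid's inequality, a bank has at least $n^8/10$ of them, except with probability $e^{-\Omega(n^6)}$.

Given the channel states, each of these tokens independently has the required arrival pattern with probability $wn^{-16}(1-n^{-16})^{2w-1}\ge n^{-6}/2$. The expected number of write states in $w$ slots is at most $n$. By Chernoff bounds, except with probability $e^{-\Omega(n^2)}$, there are more than $n^2/40$ fresh tokens and fewer than $n^2/40$ write states.

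\textit{(E3).} Fix a block of $n^{11}$ slots. Condition (i) fails with probability at most $n^9(e^{-n/2}+n^{-10})$. A bank has $n^3$ arrivals in expectation, so (ii) fails with probability $o(1)$ by a Chernoff bound. In the last $n^6$ slots, the expected number of token arrivals is at most $1/n$, and each read state occurs $n^4$ times in expectation. So (iii) also fails with probability $o(1)$.

The block and the next slot therefore form an opportunity for a given rule with probability at least $n^{-10}/2$. An interval of $n^{23}$ slots contains at least $n^{12}/2$ disjoint, and hence independent, trials. All of them fail with probability at most $e^{-n^2/4}$. \qed

\end{document}
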